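# An Order-Free Error Bound for the Randomized Tensor Train SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized TT-SVD of Huber, Schneider and Wolf approximates a tensor of order $d$ by a tensor train of rank $r+p$. Its known error bound contains a factor $\sqrt{d-1}$ and holds with a probability that decays with $d$. We show that, for the unchanged algorithm, neither loss occurs. The squared ratio of its error to the best rank $r$ error is dominated, in the increasing convex order, by $1+\chi^2_r/\chi^2_{p+1}$. The worst expected squared ratio is exactly the matrix constant $1+r/(p-1)$ for every $d$. In contrast, the squared ratio of the deterministic TT-SVD of the same rank can grow linearly in $d$. For one half-sweep of randomly initialized alternating least squares the worst case grows exponentially, and we determine the base.

## 1 Introduction

Low rank formats make tensors of high order tractable because their storage cost is only linear in the order $d$. For the tensor train (TT) format, the standard way to find an approximation is the TT-SVD of Oseledets [2], a sequence of $d-1$ truncated matrix SVDs. Huber, Schneider and Wolf [1] replaced each SVD by the Gaussian range finder of Halko, Martinsson and Tropp [3] with $s=r+p$ samples. Let $\tilde x$ be the resulting tensor of TT-rank at most $s$, and let $\varepsilon_r(x)$ be the best error at TT-rank $r$. Their main theorem [1, Theorem 2] states that for $p\ge4$ and $u,t\ge1$

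$$\|x-\tilde x\|\le\sqrt{d-1}\;\eta\;\varepsilon_r(x),\qquad \eta=1+t\sqrt{\frac{12r}{p}}+ut\frac{e\sqrt{r+p}}{p+1},\tag{1}$$

with probability at least $(1-5t^{-p}-2e^{-u^2/2})^{d-1}$. Based on experiments, they suggested that the exponent $d-1$ can be removed.

In this work we remove both the exponent and the factor $\sqrt{d-1}$. Theorem 1 bounds every increasing convex function of the squared error independently of the order. In particular

$$\mathbb E\|x-\tilde x\|^2\le\Big(1+\frac r{p-1}\Big)\varepsilon_r(x)^2,\tag{2}$$

and this constant is optimal for every $d\ge2$. For $\gamma\le 1$, an error of at most $(1+\gamma)\varepsilon_r(x)$ is reached with probability $1-\delta$ at rank $\mathcal O((r+\log(1/\delta))/\gamma)$.

The best earlier guarantee of this kind that we know is due to Mahankali, Woodruff and Zhang [4] and requires rank $\mathcal O(dr\log(d/\delta)/\gamma)$. Their sketches are cheaper to apply than Gaussian ones, so our gain is in the rank. Al Daas et al. [5] use sketches that are themselves tensor trains. For such sketches Cazeaux, Dupuy and Figueroa Justiniano [6] prove bounds that retain the factor $\sqrt{d-1}$ and use sketch ranks growing with $d$. For $d=2$, the bound (2) is due to [3, Theorem 10.5], and its sharpness follows from Epperly and Webber [7, Theorem 3.3].

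Several ingredients of our proof have precedents. Charging the loss in a low dimensional subspace to the total loss is the idea behind the analysis of Frequent Directions [9]. A related bookkeeping for tensor networks appears in [11], for a specially designed compression whose loss is measured by inner products with low rank tensors. Dereziński et al. [10] showed that the mean residual projector of a Gaussian sketch resembles a ridge filter, which suggests that such an argument may apply to the plain range finder. The main new ingredient is an exact structural result on the residual of the range finder (Proposition 2).

We first fix the notation. Section 2 recalls the TT format and shows that the deterministic TT-SVD has no order-free bound. Section 3.1 analyzes a single range approximation. Section 3.2 proves the error bound and its sharpness, and Section 3.3 extends the bound to other tree formats. Section 4 treats the alternating least squares (ALS) algorithm, and Section 5 concludes.

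### 1.1 Notation

Tensors belong to $\mathbb R^{n_1\times\dots\times n_d}$ with $d\ge2$, and $\|\cdot\|$ is the Euclidean (Frobenius) norm. The matricization of $x$ with row modes $1,\dots,j$ is written $x^{(j)}$. Projectors are orthogonal, and a Gaussian matrix or vector has independent $\mathcal N(0,1)$ entries. Throughout,

$$r\ge1,\qquad p\ge2,\qquad s=r+p,\qquad \zeta=\chi_r^2/\chi^2_{p+1},$$

where the two chi-square variables are independent. Thus $\mathbb E\zeta=r/(p-1)$. We write $t_+=\max(t,0)$.

For a subspace $S$, let $\langle f\rangle_S$ be the mean of $f$ over the unit sphere of $S$. For an invertible matrix $B$, let $J(B,S)$ be the factor by which $B$ scales volume in $S$, with $J(B,\{0\})=1$. All functions are measurable. A function has *degree* $k$ if $f(tv)=|t|^kf(v)$ for $t\ne0$.

## 2 Low Rank Tensor Decompositions

A tensor $y$ has TT-rank at most $r$ if $\operatorname{rank}y^{(j)}\le r$ for $j=1,\dots,d-1$. Equivalently, it is a contraction $W_1\circ\dots\circ W_d$ of components whose connecting dimensions are at most $r$ [2]. These tensors form a closed set, so

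$$\varepsilon_r(x)=\min_{\text{TT-rank}(y)\le r}\|x-y\|$$

is attained.

The deterministic TT-SVD of rank $s$ replaces, for $j=d-1,\dots,1$, the $j$-th matricization of the current tensor by its best rank $s$ approximation. For $s=r$ its error is at most $\sqrt{d-1}\,\varepsilon_r(x)$. A fixed amount of oversampling does not remove the dependence on $d$.

**Proposition 1.** *Let $r\ge2$ and $\sigma>1$. There is a tensor $x$ of order $d$ with $\varepsilon_r(x)^2\le\sigma^2(p+1)$ on which the deterministic TT-SVD of rank $s$ has squared error $d-1$.*

*Proof.* Take orthonormal vectors $a,b,c,f_1,\dots,f_{s-1}$ and set

$$w_i=a^{\otimes(i-1)}\otimes c\otimes b^{\otimes(d-i)},\qquad x=\sigma\sum_{k=1}^{s-1}f_k^{\otimes d}+\sigma w_1+\sum_{i=2}^dw_i .$$

In the $j$-th matricization, the $w_i$ with $i\le j$ share their right factor and those with $i>j$ share their left factor. So every combination of the $w_i$ has TT-rank at most $2$. Keeping this part of $x$ and $r-2$ of the other terms shows $\varepsilon_r(x)^2\le\sigma^2(p+1)$.

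Suppose that exactly $w_{j+2},\dots,w_d$ have been removed before step $j$. The nonzero singular values at this step are $\sigma$ (with multiplicity $s-1$), $(\sigma^2+j-1)^{1/2}$ and $1$. The last one belongs to $w_{j+1}$, which is therefore removed. By induction the final error is $w_2+\dots+w_d$. ∎

## 3 Randomized SVD for Higher Order Tensors

In Proposition 1, every step removes a piece of the low rank part and leaves the remainder untouched. We show that the Gaussian range finder cannot do this on average. Its loss in any $r$ prescribed directions is controlled by its loss in the other directions. We then sum this estimate along the train.

### 3.1 Randomized SVD for matrices

Let $A$ be a fixed matrix and $G$ a Gaussian matrix with $s$ rows. Let $P$ be the projector onto the row space of $GA$, and let

$$Z=A(I-P)$$

be the residual. We will describe $Z$ by uniform distributions on spheres in $(s-1)$-dimensional subspaces. Such mixtures, and their behavior under linear maps, are familiar from the theory of generalized intersection bodies [12]. We need two lemmas, of which the first is standard.

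**Lemma 1.** *If $\dim S=k\ge1$, $B$ is invertible and $f\ge0$ has degree $-k$, then $\langle f\rangle_{BS}=J(B,S)\,\langle f\circ B\rangle_S$.*

*Proof.* Integrate $f$ over $\{w\in BS:1\le\|w\|\le e\}$ in polar coordinates, once directly and once after substituting $w=Bv$. In both cases the radial integral $\int dt/t$ equals one. ∎

**Lemma 2.** *Let $n>s$, let $L\subset\mathbb R^n$ be a subspace of dimension $\ell=n-s-1$, and let $v$ be uniform on the unit sphere. Put $c=\mathbb E\operatorname{dist}(v,L)$, which depends only on $n$ and $s$. There is a random subspace $T$ of dimension $s-1$ such that for all $f\ge0$*

$$\mathbb E\big[f(v)\operatorname{dist}(v,L)\big]=c\,\mathbb E\langle f\rangle_T .$$

*Proof.* If $\ell=0$, take $T$ uniformly distributed. Otherwise write $\mathbb R^n=\mathbb R^{s+1}\oplus L$ and $v=(v',v'')$. The variable $\|v'\|^2$ has the law $\mathrm{Beta}(\frac{s+1}2,\frac\ell2)$, the directions of $v'$ and $v''$ are uniform, and the three are independent. Weighting by $\operatorname{dist}(v,L)/c=\|v'\|/c$ changes only the beta law, which becomes $\mathrm{Beta}(\frac{s+2}2,\frac\ell2)$.

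Take Gaussian matrices $X'\in\mathbb R^{(s+2)\times(s-1)}$ and $X''\in\mathbb R^{\ell\times(s-1)}$, a uniformly distributed $U\in\mathbb R^{(s+1)\times(s-1)}$ with orthonormal columns, and a uniform unit vector $w\in\mathbb R^{s-1}$, all independent. The matrices

$$X=\begin{pmatrix}U(X'^TX')^{1/2}\\X''\end{pmatrix},\qquad \tilde X=\begin{pmatrix}X'\\X''\end{pmatrix}$$

have the same Gram matrix $H$. Let $T$ be the range of $X$. Given $X$, the vector $XH^{-1/2}w$ is uniform on the unit sphere of $T$.

This vector has the same $L$-component as $\tilde XH^{-1/2}w$, which by rotation invariance is uniform on the unit sphere of $\mathbb R^{s+2}\oplus L$. Given $X',X'',w$, its first component has a uniform direction, because of $U$. Hence $XH^{-1/2}w$ has exactly the weighted law described above. ∎

**Proposition 2 (Structure of the residual).** *Let $h$ be a Gaussian vector independent of $G$. There is a finite nonnegative measure $\mu$ on the subspaces of dimension $s-1$, depending only on $A$ and $s$, such that*

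$$\mathbb E F(Zh)=\int\langle F\rangle_S\,d\mu(S)$$

*for every $F\ge0$ of degree $2$.*

*Proof.* Let $n=\operatorname{rank}A$. If $n\le s$, then $Z=0$ almost surely and we take $\mu=0$. Assume $m:=n-s\ge1$. By the thin SVD of $A$ and rotation invariance of $G$ and $h$, we may assume that $A$ is an invertible $n\times n$ matrix. Put $B=A^{-1}$.

The kernel $K$ of $G$ is a uniform subspace of dimension $m$, and $(I-P)h$ is a standard Gaussian vector in $\ker(GA)=BK$. Lemma 1, applied to $w\mapsto F(Aw)\|w\|^{-m-2}$, gives

$$\mathbb EF(Zh)=m\,\mathbb E\langle F\circ A\rangle_{BK}=m\,\mathbb E\big[J(B,K)\langle\psi\rangle_K\big],\qquad \psi(u):=\frac{F(u)}{\|Bu\|^{m+2}} .\tag{3}$$

Now let $u$ be a uniform unit vector in $\mathbb R^n$, and let $L$ be an independent uniform subspace of dimension $m-1$. After weighting by $\operatorname{dist}(u,L)/c$, the pair $(u,L+\mathbb Ru)$ has a rotation invariant probability law. The same is true of the pair formed by a uniform unit vector in $K$ and $K$ itself. The orthogonal group acts transitively on such pairs, so the two laws agree. Computing volume as base times height gives

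$$J(B,L+\mathbb Ru)\operatorname{dist}(u,L)=J(B,L)\operatorname{dist}(Bu,BL).$$

Therefore (3) becomes

$$\mathbb EF(Zh)=\frac mc\,\mathbb E_L\Big[J(B,L)\;\mathbb E_u\big[\psi(u)\operatorname{dist}(Bu,BL)\big]\Big].\tag{4}$$

Fix $L$ and define

$$g(u)=F(u)\|u\|^{-s-1},\qquad f(v)=g(Av)\,\|v\|^{-m-2}\operatorname{dist}(v,BL).$$

These functions have degrees $-(s-1)$ and $-n$. The inner expectation in (4) is $\langle f\circ B\rangle_{\mathbb R^n}$. Let $T$ be the random subspace that Lemma 2 associates with $BL$, which has dimension $n-s-1$. Applying Lemma 1, Lemma 2 and again Lemma 1, we obtain

$$\begin{aligned}\langle f\circ B\rangle_{\mathbb R^n}&=|\det A|\;\mathbb E_v\big[g(Av)\operatorname{dist}(v,BL)\big]\\&=c\,|\det A|\;\mathbb E_T\langle g\circ A\rangle_T\\&=c\,|\det A|\;\mathbb E_T\big[J(A,T)^{-1}\langle F\rangle_{AT}\big].\end{aligned}$$

So we can take for $\mu$ the law of $AT$ under the weight $m|\det A|\,J(B,L)/J(A,T)$. This does not depend on $F$. The choice $F=\|\cdot\|^2$ shows that the total mass is $\mathbb E\|Z\|^2<\infty$. ∎

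Proposition 2 reduces the estimate we need to a computation with chi-square variables.

**Lemma 3.** *Let $\Pi$ be a fixed projector of rank at most $r$, and put $a=\|(I-\Pi)Z\|^2$ and $b=\|\Pi Z\|^2$. For every $\tau\ge0$,*

$$\mathbb E(b-\tau a)_+\le\rho(\tau)\,\mathbb Ea,\qquad\text{where }\rho(\tau):=\mathbb E(\zeta-\tau)_+ .$$

*Proof.* Set $F_2(z)=\|(I-\Pi)z\|^2$ and $F_1(z)=(\|\Pi z\|^2-\tau F_2(z))_+$. Then $a=\mathbb E_hF_2(Zh)$, and Jensen's inequality gives $(b-\tau a)_+\le\mathbb E_hF_1(Zh)$. By Proposition 2 it suffices to show $\langle F_1\rangle_S\le\rho(\tau)\langle F_2\rangle_S$ whenever $\dim S=s-1$.

On $S$, the quadratic form $\|\Pi z\|^2$ has eigenvalues $\lambda_1,\dots,\lambda_r\in[0,1]$, and its other eigenvalues vanish. Let $g\in\mathbb R^{s-1}$ be Gaussian and $q=\sum_{i\le r}\lambda_ig_i^2$. Since $F_1$ and $F_2$ have degree $2$, the claim is equivalent to

$$\mathbb E\big(q-\tau(\|g\|^2-q)\big)_+-\rho(\tau)\,\mathbb E\big(\|g\|^2-q\big)\le0 .$$

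The left side is convex in $\lambda\in[0,1]^r$, so it suffices to check the vertices. At a vertex with $k\le r$ ones, $q\sim\chi_k^2$ and $Y:=\|g\|^2-q\sim\chi^2_\nu$ are independent, with $\nu=s-1-k\ge p-1\ge1$. Multiplying the density of $\chi^2_\nu$ by its argument gives $\nu$ times the density of $\chi^2_{\nu+2}$. Hence

$$\mathbb E(q-\tau Y)_+=\mathbb E\big[Y(q/Y-\tau)_+\big]=\nu\,\mathbb E\big(\chi^2_k/\chi^2_{\nu+2}-\tau\big)_+\le\rho(\tau)\,\mathbb EY,$$

because $k\le r$ and $\nu+2\ge p+1$. ∎

The right side of Lemma 3 involves only the part of $(I-\Pi)A$ that is actually discarded. The classical estimate [3] involves all of $(I-\Pi)A$, so the same mass can be counted in each of the $d-1$ steps. Discarded mass is counted only once.

### 3.2 Randomized TT-SVD

We state the algorithm of [1] in terms of projectors.

> **Listing 1: Randomized TT-SVD**
>
> Set $x_d:=x$. For $j=d-1,\dots,1$:
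> 1. Draw an independent Gaussian matrix $G_j\in\mathbb R^{s\times(n_1\cdots n_j)}$.
> 2. Let $P_j$ be the projector onto the row space of $G_jx_{j+1}^{(j)}$.
> 3. Define $x_j$ by $x_j^{(j)}:=x_{j+1}^{(j)}P_j$.
>
> Return $\tilde x:=x_1$.

In [1, Listing 2], the tensor $x_j$ is stored as $b_{j+1}\circ W_{j+1}\circ\dots\circ W_d$ with orthonormal components $W_i$. This is an isometric change of coordinates and gives the same output. If a sketch has rank below $s$, the step is almost surely exact, so extra basis vectors from a QR factorization have no effect.

Let $\hat P_j$ be the operator that applies $P_j$ to the modes $j+1,\dots,d$, and let $\hat P_d=I$. Put

$$D_j=\hat P_{j+1}-\hat P_j,\qquad Z_j=x_{j+1}^{(j)}(I-P_j).$$

Fix a best approximation $y$ of TT-rank at most $r$. Let $\Pi_j$ be the projector onto the column space of $y^{(j)}$, and set

$$a_j=\|(I-\Pi_j)Z_j\|^2,\qquad b_j=\|\Pi_jZ_j\|^2 .$$

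**Lemma 4.** *For any matrices $G_j$, the $D_j$ are projectors with mutually orthogonal ranges, $Z_j=(D_jx)^{(j)}$, and*

$$\|x-\tilde x\|^2=\sum_{j=1}^{d-1}(a_j+b_j),\qquad\sum_{j=1}^{d-1}a_j\le\varepsilon_r(x)^2 .\tag{5}$$

*Proof.* For $j\le d-2$, the rows of $x_{j+1}^{(j)}$ lie in $\mathbb R^{n_{j+1}}\otimes\operatorname{range}P_{j+1}$. Hence $\operatorname{range}\hat P_j\subseteq\operatorname{range}\hat P_{j+1}$ for all $j$. This gives $x_j=\hat P_jx$, the statements about $D_j$ and $Z_j$, and the identity in (5).

The operator $D_j$ acts only on the modes $j+1,\dots,d$. So the columns of $(D_jy)^{(j)}$ lie in the range of $\Pi_j$, and

$$a_j=\big\|(I-\Pi_j)\big(D_j(x-y)\big)^{(j)}\big\|^2\le\|D_j(x-y)\|^2 .$$

By orthogonality these terms sum to at most $\|x-y\|^2$. ∎

We can now prove the main result.

**Theorem 1 (Error bound).** *Let $x$ be a tensor of any order $d\ge2$, and let $s=r+p$ with $p\ge2$. For every nondecreasing convex function $\varphi:[0,\infty)\to[0,\infty)$, the output of Listing 1 satisfies*

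$$\mathbb E\,\varphi\big(\|x-\tilde x\|^2\big)\le\mathbb E\,\varphi\Big(\Big(1+\frac{\chi^2_r}{\chi^2_{p+1}}\Big)\varepsilon_r(x)^2\Big).$$

*In particular, (2) holds.*

*Proof.* Write $\varepsilon=\varepsilon_r(x)$ and let $\tau\ge0$. By (5),

$$\|x-\tilde x\|^2-(1+\tau)\varepsilon^2\le\sum_j(a_j+b_j)-(1+\tau)\sum_ja_j\le\sum_j(b_j-\tau a_j)_+ .$$

Given $G_{j+1},\dots,G_{d-1}$, the matrix $x^{(j)}_{j+1}$ is fixed and $G_j$ is Gaussian. So Lemma 3 applies to each term, and

$$\mathbb E\big(\|x-\tilde x\|^2-(1+\tau)\varepsilon^2\big)_+\le\rho(\tau)\,\mathbb E\sum_ja_j\le\rho(\tau)\,\varepsilon^2 .\tag{6}$$

If $\varepsilon=0$, this shows $\tilde x=x$ almost surely. Otherwise put $\xi=(\|x-\tilde x\|^2/\varepsilon^2-1)_+$. Then (6) reads $\mathbb E(\xi-\tau)_+\le\mathbb E(\zeta-\tau)_+$ for all $\tau\ge0$.

Since $\varphi$ is convex and nondecreasing, there is a nonnegative measure $\kappa$ on $[0,\infty)$ with

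$$\varphi(\varepsilon^2(1+t))=\varphi(\varepsilon^2)+\int(t-\tau)_+\,d\kappa(\tau)\qquad(t\ge0).$$

Monotonicity and Tonelli's theorem now give

$$\mathbb E\varphi(\|x-\tilde x\|^2)\le\mathbb E\varphi(\varepsilon^2(1+\xi))\le\mathbb E\varphi(\varepsilon^2(1+\zeta)).$$

The choice $\varphi(t)=t$ yields (2). ∎

**Corollary 1 (Tail bounds).**

*(a) For real $1\le k\le p/2$ and $\lambda>0$,*

$$\mathbb P\Big(\|x-\tilde x\|^2>\Big(1+\lambda\,\frac{e(r+k)}p\Big)\varepsilon_r(x)^2\Big)\le\lambda^{-k}.$$

*(b) Let $p\ge4$ and $u,t\ge1$, and let $\eta$ be as in (1). Then $\|x-\tilde x\|\le\eta\,\varepsilon_r(x)$ with probability at least $1-\max(t^{-p},e^{-u^2/2})$.*

*(c) Let $0<\gamma\le1$, $0<\delta\le1/e$ and $p\ge e^2(r+\ln(1/\delta))/\gamma$. Then $\|x-\tilde x\|^2\le(1+\gamma)\varepsilon_r(x)^2$ with probability at least $1-\delta$.*

*Proof.* We may assume $\varepsilon_r(x)>0$.

(a) With $\xi$ as above, Theorem 1 gives $\mathbb E\xi^k\le\mathbb E\zeta^k$. By Markov's inequality it suffices to show $(\mathbb E\zeta^k)^{1/k}\le e(r+k)/p$. For $l=\lceil k\rceil$, the inequality of arithmetic and geometric means gives

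$$\mathbb E(\chi_r^2)^l=r(r+2)\cdots(r+2l-2)\le(r+l-1)^l\le(r+k)^l .$$

Stirling's bound $\Gamma(z)\ge\sqrt{2\pi}\,z^{z-1/2}e^{-z}$ and $(1+1/p)^{p/2}\ge3/2$ give

$$\mathbb E(\chi^2_{p+1})^{-p/2}=\frac{2^{-p/2}\sqrt\pi}{\Gamma(\frac{p+1}2)}\le\sqrt{\frac e2}\Big(\frac e{p+1}\Big)^{p/2}\le\Big(\frac ep\Big)^{p/2}.$$

The claim follows from independence and the monotonicity of $L^k$ norms in $k$.

(b) For $p\ge4$ we have

$$\eta^2-1\ge t^2\Big(\frac{12r}p+\frac{e^2u^2}{p+1}\Big)\ge2t^2\,\frac{e(r+u^2)}p .$$

Apply (a) with $\lambda=2t^2$ and $k=\min(p/2,u^2)$. The failure probability is at most $t^{-p}$ if $k=p/2$, and at most $2^{-u^2}\le e^{-u^2/2}$ otherwise.

(c) Apply (a) with $\lambda=e$ and $k=\ln(1/\delta)$. ∎

Part (b) is (1) with both occurrences of the order removed. The cost of the algorithm is unchanged. By [1, Proposition 1] it is $\mathcal O(d(s^2N+s^3n))$ for a tensor with $N$ nonzero entries and mode sizes at most $n$. The rank in part (c) does not depend on $d$, so the accuracy $1+\gamma$ is reached at a cost linear in the order.

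To show sharpness we use a matrix with two distinct singular values, as in [7, 8]. For $n>r$, let $n_1=\dots=n_{d-1}=n$ and $n_d=N:=n^{d-1}$. Let $V\in\mathbb R^{N\times r}$ have the columns $e_i\otimes e_1\otimes\dots\otimes e_1$ for $i\le r$. For $\sigma\ge1$ define $x$ by

$$x^{(d-1)}=A:=\sigma VV^T+\sqrt\nu\,(I-VV^T),\qquad\nu=\frac1{N-r}.\tag{7}$$

The first term is a sum of $r$ elementary tensors and a best rank $r$ approximation of $A$. Hence $\varepsilon_r(x)=1$.

**Lemma 5.** *Apply Listing 1 to (7), with $G_{d-1}$ replaced by a random matrix $\Omega\in\mathbb R^{s\times N}$. Assume that $M=\Omega V$ almost surely has rank $r$, that its law does not depend on $n$, and that $\Omega\Omega^T/N\to I$ in probability as $n\to\infty$. If first $n\to\infty$ and then $\sigma\to\infty$, then $\|Z_{d-1}\|^2$ converges in distribution to $1+\operatorname{tr}(M^TM)^{-1}$.*

*Proof.* The matrix $Q=\nu(\Omega\Omega^T-MM^T)$ tends to $I$ in probability. Whenever it is invertible,

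$$\begin{aligned}\|Z_{d-1}\|^2&=\|A\|^2-\operatorname{tr}\big[(\Omega A^2\Omega^T)^{-1}\Omega A^4\Omega^T\big]\\&=1+r\sigma^2-\operatorname{tr}\big[(\sigma^2MM^T+Q)^{-1}(\sigma^4MM^T+\nu Q)\big].\end{aligned}$$

Let $m_1,\dots,m_r$ be the eigenvalues of $M^TM$. The limit for $n\to\infty$ is

$$1+\sum_i\Big(\sigma^2-\frac{\sigma^4m_i}{\sigma^2m_i+1}\Big)=1+\sum_i\frac1{m_i+\sigma^{-2}} .$$

Now let $\sigma\to\infty$. ∎

In what follows, suprema run over all mode sizes and all tensors of order $d$ with $\varepsilon_r(x)>0$.

**Proposition 3 (Sharpness).** *For every $d\ge2$,*

$$\sup_x\frac{\mathbb E\|x-\tilde x\|^2}{\varepsilon_r(x)^2}=1+\frac r{p-1}.$$

*For $q\ge2$, the quantity $\sup_x\mathbb E\|x-\tilde x\|^q/\varepsilon_r(x)^q$ is finite if and only if $q<p+1$.*

*Proof.* The upper bounds follow from Theorem 1, since $\mathbb E\zeta^{q/2}<\infty$ for $q<p+1$. For the lower bounds, use $\|x-\tilde x\|\ge\|Z_{d-1}\|$, Lemma 5 with Gaussian $\Omega$, and Fatou's lemma. The $i$-th diagonal entry of $(M^TM)^{-1}$ is the inverse squared distance of the $i$-th column of $M$ from the span of the others. It therefore has the law of $1/\chi^2_{p+1}$. Its mean is $1/(p-1)$, and its moment of order $q/2$ is infinite for $q\ge p+1$. ∎

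### 3.3 Other tree formats

Let $\alpha_1,\dots,\alpha_m$ be nonempty proper subsets of $\{1,\dots,d\}$ such that, for $i<k$, either $\alpha_i\subset\alpha_k$ or $\alpha_i\cap\alpha_k=\emptyset$. Write $x^{[k]}$ for the matricization with column modes $\alpha_k$. For $k=1,\dots,m$, apply the three steps of Listing 1 to this matricization of the current tensor.

Singletons give the randomized sequentially truncated HOSVD [13] for the Tucker format. The non-root nodes of a dimension tree, taken from the leaves upwards, give the hierarchical Tucker format.

**Proposition 4.** *The output satisfies $\operatorname{rank}\tilde x^{[k]}\le s$ for all $k$. Theorem 1 and Corollary 1 hold with $\varepsilon_r(x)=\min\{\|x-y\|:\operatorname{rank}y^{[k]}\le r\text{ for all }k\}$.*

*Proof.* Let $\hat P_k$ be the projector of step $k$, which acts on the modes $\alpha_k$. We show by induction that these projectors commute. If $\hat P_1,\dots,\hat P_{k-1}$ commute, then each of them fixes the tensor entering step $k$. For $\alpha_i\subset\alpha_k$ this implies $\operatorname{range}\hat P_k\subseteq\operatorname{range}\hat P_i$. For disjoint sets the two projectors act on different modes. In both cases they commute.

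The rank bound follows. Moreover, the operators $D_k=(I-\hat P_k)\hat P_{k-1}\cdots\hat P_1$ are projectors with mutually orthogonal ranges, and $x-\tilde x=\sum_kD_kx$.

Let $y$ be a minimizer, and let $\Pi_k$ project onto the column space of $(\hat P_{k-1}\cdots\hat P_1y)^{[k]}$. Each earlier projector multiplies this matricization from the left or from the right, so $\operatorname{rank}\Pi_k\le r$. Since $(I-\Pi_k)(D_ky)^{[k]}=0$, the relations (5) hold with $Z_k=(D_kx)^{[k]}$. Finally, $\Pi_k$ depends only on the earlier sketches, so the proof of Theorem 1 applies unchanged. ∎

## 4 Relation to the Alternating Least Squares (ALS) Algorithm

It is observed in [1, Section 4] that a half-sweep of ALS from a random initial guess performs the operations of the randomized TT-SVD, with the partial contractions of one random tensor train as sketches. The authors ask whether their error bound extends to this setting.

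To make this precise, let $C_1,\dots,C_{d-1}$ be independent matrices with $s$ rows and independent $\mathcal N(0,1/s)$ entries. Set

$$\Omega_0=1,\qquad\Omega_j=C_j(\Omega_{j-1}\otimes I_{n_j}).$$

Let $\tilde x_{\rm ALS}$ be the output of Listing 1 with $\Omega_j$ in place of $G_j$. Up to scaling and the direction of the sweep, this is the randomize-then-orthogonalize method of [5]. The results of [6] concern ranks that grow with $d$. The following theorem determines the behavior at fixed rank.

**Theorem 2.** *Let $\theta=s/(p-1)$. Then*

$$1+\frac rs\,\theta^{d-1}\le\sup_x\frac{\mathbb E\|x-\tilde x_{\rm ALS}\|^2}{\varepsilon_r(x)^2}\le1+s\,\theta^{d-1}.$$

*Proof.* Let $C$ have $s$ rows and independent $\mathcal N(0,1/s)$ entries. Let $R$ be a fixed matrix of full column rank $k\le r$, let $W$ be any fixed matrix of matching size, and put $H=R^TC^TCR$. We first show

$$\mathbb EH^{-1}=\frac s{s-k-1}(R^TR)^{-1},\qquad\mathbb E\big[\|CW\|^2H^{-1}\big]\preceq\theta\,\|W\|^2(R^TR)^{-1},\tag{8}$$

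where $\preceq$ is the positive semidefinite order.

We may treat the columns of $W$ separately. After a change of bases, $R=(e_1,\dots,e_k)$ and $W=\alpha e_1+w$ with $w$ orthogonal to the range of $R$. Let $c_1,\dots,c_k$ be the first $k$ columns of $C$. The second expectation in (8) then equals $\mathbb E[(\alpha^2\|c_1\|^2+\|w\|^2)H^{-1}]$. Changing the signs of the $c_i$ shows that both expectations are diagonal.

The variable $1/(H^{-1})_{ii}$ is the squared distance of $c_i$ from the span of the other $k-1$ columns. It has the law $\chi^2_{s-k+1}/s$. It is independent of those columns and of the projection of $c_i$ onto their span. Hence $\mathbb E(H^{-1})_{ii}=s/(s-k-1)$, and

$$\mathbb E\big[\|c_1\|^2(H^{-1})_{ii}\big]=\begin{cases}s/(s-k-1),&i\ne1,\\1+(k-1)/(s-k-1),&i=1.\end{cases}$$

All these values are at most $\theta$, which proves (8).

*Upper bound.* Use the notation of Lemma 4. Let the columns of $V_j$ be an orthonormal basis of the range of $\Pi_j$, and let $V_0=1$. The column spaces of the matricizations of $y$ are nested, so $V_j=(V_{j-1}\otimes I)Y_j$ with $Y_j^TY_j=I$. By induction, the matrices

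$$M_j:=\Omega_jV_j=C_j(M_{j-1}\otimes I)Y_j$$

almost surely have full column rank. Put $H_j=M_j^TM_j$. We claim that every fixed tensor $w$ satisfies

$$\mathbb E\big[\|\Omega_jw^{(j)}\|^2H_j^{-1}\big]\preceq\theta^j\|w\|^2I .\tag{9}$$

This is trivial for $j=0$. For $j\ge1$, apply (8) to $C_j$, together with the standard inequality $(Y^THY)^{-1}\preceq Y^TH^{-1}Y$ for $H\succ0$ and $Y^TY=I$. The expectation over $C_j$ is then bounded by

$$\theta\,\|\Omega_{j-1}w^{(j-1)}\|^2\;Y_j^T(H_{j-1}^{-1}\otimes I)Y_j ,$$

and (9) follows by induction.

By construction $\Omega_jZ_j=0$, so $M_jV_j^TZ_j=-\Omega_j(I-\Pi_j)Z_j$. By Lemma 4, $Z_j$ is $x^{(j)}$ multiplied from the right by a projector. Thus

$$b_j=\|V_j^TZ_j\|^2\le\operatorname{tr}(H_j^{-1})\,\|\Omega_j(I-\Pi_j)x^{(j)}\|^2 .$$

Since $\|(I-\Pi_j)x^{(j)}\|\le\varepsilon_r(x)$, inequality (9) gives $\mathbb Eb_j\le r\theta^j\varepsilon_r(x)^2$. The upper bound follows from (5) and

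$$\sum_{j=1}^{d-1}\theta^j\le\frac{\theta^{d-1}}{1-1/\theta}=\frac s{r+1}\,\theta^{d-1}.$$

*Lower bound.* Take the tensor (7) and $\Omega=\sqrt s\,\Omega_{d-1}$. The scaling does not affect the output. For $j\ge2$, split $C_j$ into $s\times s$ slices $C_{j,1},\dots,C_{j,n}$ according to the index of mode $j$. Then

$$\Omega_j\Omega_j^T=\sum_{i=1}^nC_{j,i}\,\Omega_{j-1}\Omega_{j-1}^T\,C_{j,i}^T .$$

By induction and the law of large numbers, $s\,\Omega_j\Omega_j^T/n^j\to I$ in probability for each $j\ge1$. Furthermore,

$$M=\Omega V=\sqrt s\;C_{d-1,1}\cdots C_{2,1}\,C_1(e_1,\dots,e_r)$$

almost surely has rank $r$, and its law does not depend on $n$. Applying the identity in (8) a total of $d-1$ times gives $\mathbb E(M^TM)^{-1}=\theta^{d-1}I/s$. Lemma 5 and Fatou's lemma complete the proof. ∎

Exponential growth also occurs with high probability. In the example, $\operatorname{tr}(M^TM)^{-1}\ge\|Me_1\|^{-2}$, and $\|Me_1\|^2/s$ is a product of $d-1$ independent copies of $\chi^2_s/s$. The logarithms of these factors have negative mean. So, for $n$ and $\sigma$ large enough depending on $d$, the error is exponential in $d$ with probability tending to one. For fixed $r$ and $p$, no bound of the form (1) can therefore hold for the half-sweep.

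## 5 Conclusions and Outlook

The randomized TT-SVD has the same worst case mean squared error ratio for tensors of every order as for matrices, and it obeys tail bounds that do not involve the order. The same upper bounds hold for the Tucker and hierarchical Tucker formats. The independent Gaussian sketches matter for this. At the same rank, replacing them by exact SVDs can make the squared ratio grow linearly in $d$, and replacing them by a single Gaussian tensor train can make it grow exponentially.

Like (1), our bounds compare an output of rank $r+p$ with the best approximation of rank $r$. They do not remove the loss caused by a further truncation to rank $r$. The variable $1+\zeta$ gives the exact worst case mean and the exact range of bounded moments, but we do not claim that it is extremal for every convex function. It remains open whether $\zeta$ can be replaced in Theorem 1 by the variable $\operatorname{tr}(M^TM)^{-1}$ of Lemma 5, with $M$ a Gaussian $s\times r$ matrix.
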